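\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{center}
{\large ON THE NUMBER OF LIKELIHOOD RATIO DETECTORS NEEDED TO MATCH
A MINIMAX DETECTOR OF GAUSSIAN SEQUENCES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.4cm

{\bf Abstract -- }
White Gaussian noise of length $n$ is tested, at a fixed false alarm
probability, against a set of covariance matrices. Burnashev asked how large
such a set can be if its minimax miss exponent equals that of one given
matrix, and proposed a set served by a single likelihood ratio (LR) detector.
We determine how far arbitrary detectors can go beyond LR-detectors. For
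signals in noise with bounded signal-to-noise ratio, every set of covariance
matrices splits into $e^{O(n)}$ parts, on each of which one LR-detector attains
the minimax exponent of the whole set. An example needs $e^{cn}$ parts, so the
order is exact. Since the matrices have about $n^2/2$ parameters, it follows
that LR-detectors serve sets of asymptotically the largest volume radius. With
no bound on the signal, $2^{kn}$ parts suffice if a loss $2^{-k}/6+o(1)$ in the
exponent is allowed. A similar bound holds for general covariance matrices
under a condition on their small eigenvalues.

\section{Introduction, Definitions and Main Results}

An observation $y\in\R^n$ is either white noise or a Gaussian vector whose
positive definite covariance matrix is known only to lie in a set $\cM_n$:
\begin{equation}\label{mod1}
\mathcal H_0:\ y\sim\mathcal N(0,I),\qquad
\mathcal H_1:\ y\sim\mathcal N(0,V),\quad V\in\cM_n .
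\end{equation}
A Gaussian signal with covariance matrix $S$, added to the noise, gives the
special case
\begin{equation}\label{mod2}
V=I+S,\quad S\ge0,\qquad\text{for all } V\in\cM_n .
\end{equation}
Write $\Q_V$ and $q_V$ for the distribution $\mathcal N(0,V)$ and its density.
Put $\PP=\Q_I$, and let $\xi\sim\PP$. The false alarm probability
$\alpha\in(0,1)$ is fixed throughout. If $\cD$ denotes the region where
$\mathcal H_0$ is accepted, the minimax miss probability is
\[
\beta(\cM_n)=\inf_{\cD:\ \PP(\cD)\ge1-\alpha}\ \sup_{V\in\cM_n}\Q_V(\cD).
\]
For a matrix $A$, we denote by $|A|$ its determinant and by $\|A\|$ its
Frobenius norm. Symmetric matrices are compared as quadratic forms.

{\bf Definition 1}. Sets $\cM_n$ are \emph{replaceable} by matrices
$M_n\in\cM_n$ if $\ln\beta(\cM_n)=\ln\beta(\{M_n\})+o(n)$.

Burnashev \cite{B21} asked how large a replaceable set can be. Under
conditions on the eigenvalues, he showed that the likelihood ratio (LR)
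detector built for $M=M_n$ keeps its exponent for all $V$ such that
\begin{equation}\label{Bset}
I+V^{-1}-M^{-1}>0,\qquad
f(M,V)=\frac{|M|^{1/2}}{|I+V(I-M^{-1})|^{1/2}}\le e^{o(n)} .
\end{equation}
Theorem 1 of \cite{B21} also asserts that no detector can admit other matrices.
That assertion is too strong (see Remark 2). Our aim is an outer bound that
holds for all detectors. We measure a set by the number of LR-detectors it
takes to cover it.

For a symmetric matrix $H\ne0$ put
\[
\cD_H=\{y:(y,Hy)\le\theta\},\qquad\text{where $\theta$ is given by }
\PP(\cD_H)=1-\alpha .
\]
These are exactly the regions of LR-detectors. Indeed, the Neyman--Pearson
region for $M\neq I$ corresponds to $H=I-M^{-1}$, and every $\cD_H$ arises from
$M=(I-sH)^{-1}$ with a small $s>0$. By convention, $\cD_0=\cD_I$.

{\bf Definition 2}. A region $\cD$ \emph{serves} $V$ at level $d$ if
$\Q_V(\cD)\le e^{-d}$. Denote by $N(\cM,d)$ the least number of regions $\cD_H$
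such that every $V\in\cM$ is served at level $d$ by one of them.

The detectors in this definition are not run together. Rather,
$\log_2N(\cM,d)$ is the number of bits that must be told about $V$ so that a
suitable LR-detector can be chosen. The outer bound asserted in \cite{B21}
would give $N=1$ for every replaceable set.

\subsection{Exponent of an LR-detector}

The Kullback--Leibler distance between $\Q_W$ and $\Q_V$ is
\[
D(W||V)=\tfrac12\left[\tr(V^{-1}W)-n+\ln|V|-\ln|W|\right].
\]
For symmetric $H$ define
\[
\ell(H,V)=\tfrac12\left[\ln|I+VH|-\tr H\right]\quad\text{if }V^{-1}+H>0,
\]
and $\ell(H,V)=-\infty$ otherwise. Since
$\ell(I-M^{-1},V)=D(I||M)-\ln f(M,V)$, the sets
\[
\mathcal L(H,d)=\{V:\ell(H,V)\ge d\}
\]
are of the type \eqref{Bset}, with a free threshold. They are convex if
$H\ge0$.

We need two simple facts. The inequality $\ln|BW|\le\tr(BW)-n$, valid for
$B,W>0$, gives
\begin{equation}\label{var}
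\ell(H,V)\le\tfrac12\tr[H(W-I)]+D(W||V)\qquad\text{for all }W>0,
\end{equation}
with equality for $W=(V^{-1}+H)^{-1}$. In particular, $\ell(H,V)\le D(I||V)$.
Next, Chebyshev's inequality gives $\theta\le\tr H+\|H\|\sqrt{2/\alpha}$, and
then Markov's inequality for $e^{-(y,Hy)/2}$ gives
\begin{equation}\label{chern}
\ln\Q_V(\cD_H)\le-\ell(H,V)+\|H\|/\sqrt{2\alpha}.
\end{equation}

\subsection{Assumptions}

We use one of the following assumptions.

{\bf I}. There are $K\ge1$ and $a_n\in(0,1]$ with $na_n\to\infty$ such that
$\tr V^{-1}\le Kn$ and $V\ge a_nI$ for all $V\in\cM_n$.

{\bf II} (bounded signal-to-noise ratio). For a fixed $\kappa>1$,
\[
\cM_n\subseteq\mathcal C_n(\kappa)=\{V:I\le V\le\kappa I\}.
\]

In model \eqref{mod2}, assumption I always holds, with $K=a_n=1$. It also
follows from the condition imposed in \cite{B21} on the eigenvalues,
$\sup_{V\in\cM_n}\sum_i|1/\lambda_i(V)-1|^{1+\delta}=O(n)$.

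Levels $d_n$ are always assumed to satisfy $0\le d_n=O(n)$. Remainder terms, and
the meaning of ``large $n$'', depend only on $\alpha$, $K$, $(a_n)$, $\kappa$
and $\sup_n d_n/n$.

\subsection{Main results}

The first two theorems apply to arbitrary sets, with no convexity or
commutativity conditions. For a replaceable set one takes
$d_n=-\ln\beta(\cM_n)=-\ln\beta(\{M_n\})+o(n)$.

{\bf Theorem 1}. \textit{Let assumption I hold, and let
$\beta(\cM_n)\le e^{-d_n}$. Then for all integers $k\ge1$
\begin{equation}\label{T1a}
\ln N\bigl(\cM_n,\ d_n-2^{-k-1}Kn-o(n)\bigr)\le k\,(Kn+o(n)).
\end{equation}
In model \eqref{mod2}, with no restriction on the signals, for large $n$
\begin{equation}\label{T1b}
N\bigl(\cM_n,\ d_n-2^{-k}n/6-O(n^{3/4})\bigr)\le2^{kn}.
\end{equation}
The remainder terms do not depend on $k$.}

Thus, in model \eqref{mod2}, each bit per observation halves the bound on what
LR-detectors lose. Letting $k$ grow slowly in \eqref{T1a}, we get
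$N(\cM_n,d_n-o(n))\le e^{n\omega_n}$ for any prescribed $\omega_n\to\infty$. For
bounded signals, a bounded number of bits per observation removes the loss in
the exponent completely.

{\bf Theorem 2}. \textit{Let assumption II hold, and let
$\beta(\cM_n)\le e^{-d_n}$. Put $C_\kappa=9\kappa^2(1+\ln\kappa)$. For large
$n$, the set $\cM_n$ is covered by at most $e^{C_\kappa n}$ convex sets
$\mathcal L(H,d_n-O(\sqrt n))$ with $0\le H\le I$. In particular,}
\[
N\bigl(\cM_n,\ d_n-O(\sqrt n)\bigr)\le e^{C_\kappa n}.
\]

The order $n$ of $\ln N$ cannot be lowered. For even $n$, let $\mathcal O_n$
consist of all matrices $V_\Pi=I+(\kappa-1)\Pi$, where $\Pi$ is an orthogonal
projection of rank $n/2$. Let $\mathcal A_n$ consist of the diagonal matrices in
$\mathcal O_n$. It describes a signal present in an unknown half of the
coordinates.

{\bf Theorem 3}. \textit{For every $\kappa>1$ there are $m\in(1,\kappa)$ and
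$\varepsilon,c>0$ with the following properties. Let $n$ be even, $M_n=mI$ and
$d_n=D(I||M_n)$.}

1) \textit{The sets $\mathcal A_n\cup\{M_n\}$ are replaceable by $M_n$. For
large $n$, every LR-detector serves at most a fraction $e^{-cn}$ of
$\mathcal A_n$ at level $d_n-\varepsilon n$. Hence
$N(\mathcal A_n,d_n-\varepsilon n)\ge e^{cn}$.}

2) \textit{Every $V\in\mathcal O_n$ has $D(I||V)\ge d_n$. For large $n$, the
part of $\mathcal O_n$ served by an LR-detector at level $d_n-\varepsilon n$ has
rotation invariant probability at most $e^{-cn^2}$. Hence
$N(\mathcal O_n,d_n-\varepsilon n)\ge e^{cn^2}$.}

Part 2) shows that Theorems 1 and 2 cannot be obtained by discretizing the set
of all matrices. The existence of one common detector, however complicated, is
what reduces $\ln N$ from the order $n^2$ to the order $n$.

We can now compare sizes. Let $\pi$ be any finite Borel measure on
$\mathcal C_n(\kappa)$. Denote by $v(d)$ the supremum of
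$\pi\{V:\Q_V(\cD)\le e^{-d}\}$ over all regions with $\PP(\cD)\ge1-\alpha$, and
by $v_{LR}(d)$ the supremum over the regions $\cD_H$. Applying Theorem 2 to the
set served by $\cD$ and taking the heaviest part, we obtain

{\bf Corollary 1}. \textit{For large $n$, uniformly over the measures $\pi$ on
$\mathcal C_n(\kappa)$,}
\[
v_{LR}(d_n)\le v(d_n)\le e^{C_\kappa n}\,v_{LR}\bigl(d_n-O(\sqrt n)\bigr).
\]

By Theorem 3, a factor $e^{cn}$ is needed for the uniform measure on
$\mathcal A_n$. If $\pi$ is Lebesgue measure, the dimension is $n(n+1)/2$.
Therefore, at a given exponent, an arbitrary detector can exceed the volume
radius served by the best LR-detector only by a factor $1+O(1/n)$. In this sense
the optimality of LR-detectors asserted in \cite{B21} is true, provided the
detector is not required to be the one built for $M_n$.

{\it Remark 1}. We do not find the best constant in place of $C_\kappa$. We also
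do not know whether $e^{O(n)}$ detectors suffice, with no loss in the exponent,
under assumption I alone.

{\it Remark 2}. By \eqref{chern}, for $M=mI$ one LR-detector serves all the
matrices \eqref{Bset} at level $D(I||M)-o(n)$. So part 1) of Theorem 3
contradicts the outer bound in \cite[Theorem 1]{B21} and its extension in
\cite[Theorem 1]{B22}. In those proofs a mixing weight $\delta$ tends to $0$ for
fixed $n$, while the errors of the preceding estimates do not vanish with
$\delta$. The sufficiency of \eqref{Bset} is not affected.

For stationary signals, a sufficient condition of the type \eqref{Bset} was
found by Zhang and Poor \cite{ZP}. Bounds of the type \eqref{chern} for diagonal
matrices were studied in \cite{B17}, where it is also noted that a replaceable
set may require a different detector. Quadratic detectors for composite Gaussian
hypotheses are designed by convex optimization in \cite{JN}. We know of no
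earlier covering bound valid for arbitrary detectors. There is an analogy with
the mean-field approximations of \cite{CD,Eld}, where a function is compared
with a small family of linear functions under an assumption on its gradients.
Here the family is quadratic, and nothing is assumed about the detector.

Several tools are borrowed. Smoothing a decision region by reverse
hypercontractivity is due to Liu, van Handel and Verd\'u \cite{LHV}. We use the
semigroup solution of Stein's equation \cite{Bar}, the change of variables of
the Alexandrov--Bakelman--Pucci method (see \cite{Cab}), and Maurey's sampling
argument \cite{Pis}.

Section 2 contains the main auxiliary inequality. Theorems 1 and 2 are proved in
Section 3, and the examples of Theorem 3 are treated in Section 4.

\section{Auxiliary Theorem 4 with Proof}

\subsection{An integral inequality}

For symmetric matrices $h,H$ with $V^{-1}+H>0$ put
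\[
\psi(h;H,V)=2\ell\Bigl(\frac{H+h}2,V\Bigr)-\ell(H,V).
\]
The inequality $\psi(h;H,V)\ge d$ means that the step from $H$ to $(H+h)/2$ at
least halves the deficit $d-\ell(H,V)$. The next result produces such steps from
the Hessians of a single function.

{\bf Theorem 4}. \textit{Let $u\in C^2(\R^n)$ be bounded below, and let
$h(x)=2\nabla^2u(x)$. If $V>0$ and $V^{-1}+H>0$, then}
\begin{equation}\label{key}
\int q_V(x)\exp\bigl\{\Delta u(x)-(x,\nabla u(x))+\psi(h(x);H,V)\bigr\}\,dx\ge1.
\end{equation}

{\it Proof}. Put $B=V^{-1}+H$ and $\Psi(x)=u(x)+\frac14(x,(V^{-1}+B)x)$. Then
\[
\nabla^2\Psi=V^{-1}+(H+h)/2 .
\]
For every $z$, the function $\Psi(x)-(x,z)$ attains its minimum. Hence
$\nabla\Psi$ maps the set $\Gamma=\{x:\nabla^2\Psi(x)\ge0\}$ onto $\R^n$, and by
the area formula
\begin{equation}\label{area}
1=\int q_B(z)\,dz\le\int_\Gamma q_B(\nabla\Psi(x))\,|\nabla^2\Psi(x)|\,dx .
\end{equation}
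For $z=\nabla\Psi(x)=\nabla u+\frac12(V^{-1}+B)x$ we have
\[
\tfrac12(z,B^{-1}z)\ge(x,z)-\tfrac12(x,Bx)=(x,\nabla u)+\tfrac12(x,V^{-1}x).
\]
Therefore $q_B(z)\le|V|^{1/2}|B|^{-1/2}q_V(x)e^{-(x,\nabla u)}$. On $\Gamma$,
the definition of $\ell$ and the relation $\tr h=2\Delta u$ give
\[
|V|^{1/2}|B|^{-1/2}|\nabla^2\Psi|=\exp\{\psi(h;H,V)+\Delta u\}.
\]
Substitution in \eqref{area} proves \eqref{key}. \qquad $\Box$

\subsection{A finite set of steps}

The matrices $h(x)$ depend on only $n$ parameters. We now select exponentially
many of them, which will work for all $V$ and $H$ at once. Put
$r=\sqrt{n/a_n}$, so that $\sqrt n\le r=o(n)$.

{\bf Lemma 1}. \textit{Let assumption I hold, let $\beta(\cM_n)\le e^{-d_n}$,
and fix $g>0$. For large $n$ there are a number $d'=d_n-O(r)$ and symmetric
matrices $h_1,\dots,h_L\le rI$, with
\[
\ln L\le(K/2+g)n+O(r),
\]
such that the following holds for every $V\in\cM_n$. We have $d'\le D(I||V)$,
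and}
\begin{equation}\label{step}
\ell(H,V)\ge D(I||V)-gn\quad\Longrightarrow\quad
\max_{i\le L}\psi(h_i;H,V)\ge d'.
\end{equation}

{\it Proof}. {\it Step 1: smoothing the detector}. Take $\cD$ with
$\PP(\cD)\ge1-\alpha$ and $\Q_V(\cD)\le2e^{-d_n}$ for all $V\in\cM_n$. Let
\[
A=\cD\cap\bigl\{y:(y,y)\le n+2\sqrt{n/(1-\alpha)}\bigr\}.
\]
By Chebyshev's inequality, $\PP(A)\ge(1-\alpha)/2$. For $0\le s\le1$ let
$T_sF(x)=\E F(sx+\sqrt{1-s^2}\,\xi)$. Put
\[
\rho=\sqrt{1-1/r},\qquad\varphi=T_\rho1_A,\qquad F=-\ln\varphi,\qquad
\bar F=\E F(\xi).
\]
Note that $\rho^{-n}=e^{O(n/r)}=e^{O(r)}$. Borell's reverse hypercontractive
inequality \cite{Bor} (see also \cite{LHV}) states that
$\E\ln T_\rho w(\xi)\ge(1-\rho^2)^{-1}\ln\E\,w(\xi)^{1-\rho^2}$ for $w\ge0$.
Hence
\begin{equation}\label{s1}
0\le\bar F\le r\ln\frac2{1-\alpha}.
\end{equation}
On $A$ we have $q_I\ge(2\pi e)^{-n/2}e^{-O(\sqrt n)}$, and so
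\begin{equation}\label{s2}
\int\varphi\,dx=\rho^{-n}\operatorname{vol}(A)\le(2\pi e)^{n/2}e^{O(r)}.
\end{equation}

Next, $\int\varphi q_V\,dx=\Q_U(A)$, where $U=\rho^2V+I/r$. For $V\in\cM_n$ we
have $\rho^2V\le U\le(1+t)V$ with $t=1/(ra_n)=r/n\to0$. Since $1/(1+t)\ge1-t$,
this gives
\[
q_U\le\rho^{-n}2^{nt}\,q_V^{1-2t}\,q_{2V}^{2t}.
\]
By H\"older's inequality, $\Q_U(A)\le\rho^{-n}2^{nt}\Q_V(A)^{1-2t}$. As
$td_n=O(r)$, there is $d''=d_n-O(r)$ such that
\begin{equation}\label{s3}
\int\varphi q_V\,dx\le e^{-d''}\qquad\text{for all }V\in\cM_n .
\end{equation}
Set $d'=d''-\bar F-1$. Jensen's inequality under $\PP$ gives
$-\ln\int\varphi q_V\,dx\le\bar F+D(I||V)$, so $d'\le D(I||V)$.

{\it Step 2: the function $u$}. We have $F(x)=\frac12r\rho^2(x,x)-G(x)$, where
\[
G(x)=\ln\int_Ae^{r\rho(x,y)}q_{I/r}(y)\,dy .
\]
The function $G$ is convex. Since $A$ is bounded, each of its derivatives of
positive order is bounded, which justifies the differentiations below. Define
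\[
u(x)=\int_0^1\bigl(T_sF(x)-\bar F\bigr)\frac{ds}s .
\]
The gradient $\nabla u=\int_0^1T_s\nabla F\,ds$ differs from $r\rho^2x/2$ by a
bounded function, so $u$ is bounded below. Also
\[
h(x)=2\nabla^2u(x)=2\int_0^1s\,T_s\nabla^2F(x)\,ds\le rI .
\]
The identity $s\,\partial_sT_sF=(x,\nabla T_sF)-\Delta T_sF$ gives
$(x,\nabla u)-\Delta u=F-\bar F$. Thus \eqref{key} becomes
\begin{equation}\label{key2}
\int\varphi(x)q_V(x)e^{\psi(h(x);H,V)}dx\ge e^{-\bar F}.
\end{equation}

{\it Step 3: good points are not too rare}. Let $V\in\cM_n$ and
$\ell(H,V)\ge D(I||V)-gn$. Put
\[
E_{H,V}=\{x:\psi(h(x);H,V)\ge d'\}.
\]
By \eqref{s3}, the complement of $E_{H,V}$ contributes at most $e^{-\bar F-1}$
to the integral \eqref{key2}. So $E_{H,V}$ contributes at least $e^{-\bar F}/2$.
On the other hand, $\psi\le2D(I||V)-\ell(H,V)\le D(I||V)+gn$, and therefore
\[
q_Ve^\psi\le(2\pi)^{-n/2}|V|^{-1/2}e^{D(I||V)+gn}
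\le(2\pi e)^{-n/2}e^{(K/2+g)n}.
\]
Let $\nu$ be the probability measure with density proportional to $\varphi$. It
does not depend on $H$ or $V$. By \eqref{s1} and \eqref{s2},
\begin{equation}\label{mass}
\nu(E_{H,V})\ge p,\qquad p=\exp\{-(K/2+g)n-O(r)\}.
\end{equation}

{\it Step 4: selection}. Each set $E_{H,V}$ has the form
\[
\bigl\{x:\ Z+h(x)/2>0,\ \ |Z+h(x)/2|\ge\gamma\,e^{\tr h(x)/2}\bigr\},
\]
with $Z=V^{-1}+H/2$ and a real $\gamma$. By Sylvester's criterion, this is a
system of $n+1$ polynomial inequalities of degree at most $n$ in the point
$(h(x),e^{\tr h(x)/2})$ and in the $n(n+1)/2+1$ parameters $(Z,\gamma)$.

A class of sets defined by $s$ polynomial inequalities of degree at most $b$
with $j$ real parameters has Vapnik--Chervonenkis dimension at most
$2j\log_2(8ebs)$ \cite{GJ}. Our class therefore has dimension $J=O(n^2\ln n)$.
By the $\varepsilon$-net theorem \cite{HW,BEHW}, some $O(Jp^{-1}\ln(2/p))$
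points meet every set of the class whose measure is at least $p$. (The class is
semialgebraic, so the measurability conditions of that theorem hold.) Call these
points $x_1,\dots,x_L$. By \eqref{mass}, the matrices $h_i=h(x_i)$ satisfy
\eqref{step}. \qquad $\Box$

\section{Proofs of Theorem 1 and Theorem 2}

\subsection{Proof of Theorem 1}

If $V\in\cM_n$ has eigenvalues $\lambda_i$, then
\[
D(I||V)-\ell(I,V)=\frac12\sum_{i=1}^n
\Bigl[\frac1{\lambda_i}-\ln\Bigl(1+\frac1{\lambda_i}\Bigr)\Bigr]\le gn,
\]
where $g=K/2$ in general, and $g=(1-\ln2)/2$ in model \eqref{mod2}. Apply
Lemma 1 with this $g$.

Fix $V\in\cM_n$ and start from $H_0=I$. Then $d'-\ell(H_0,V)\le gn$. Stop if
$\ell(H_j,V)\ge d'$ or $j=k$. Otherwise choose $i$ with
$\psi(h_i;H_j,V)\ge d'$ and set $H_{j+1}=(H_j+h_i)/2$. This gives
\[
d'-\ell(H_{j+1},V)\le\tfrac12\bigl[d'-\ell(H_j,V)\bigr].
\]
In particular $\ell(H_j,V)$ increases, so \eqref{step} applies at every step.
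The final matrix $H$ satisfies
\[
\ell(H,V)\ge d'-2^{-k}gn .
\]
It is determined by a word of length at most $k$ in $L$ letters. So at most
$(L+1)^k$ final matrices occur as $V$ runs over $\cM_n$.

To use \eqref{chern}, we bound $\|H\|$. For $B=V^{-1}+H>0$ we have
\begin{equation}\label{gap}
2\bigl[D(I||V)-\ell(H,V)\bigr]=\tr B-\ln|B|-n .
\end{equation}
The left side is at most $2gn$, and $\ln b\le b/2$ for $b>0$. Hence
$\tr B=O(n)$. The sum of the absolute values of the eigenvalues of $H$ is then
at most $\tr B+\tr V^{-1}=O(n)$. Moreover $-a_n^{-1}I\le H\le rI$, and
$a_n^{-1}\le r$ for large $n$. Thus $\|H\|^2=O(rn)$, and by \eqref{chern}
\[
N\bigl(\cM_n,\ d_n-2^{-k}gn-O(\sqrt{rn})\bigr)\le(L+1)^k .
\]
With $g=K/2$ this gives \eqref{T1a}. In model \eqref{mod2} we have $r=\sqrt n$,
$g<1/6$ and $K/2+g=1-\frac12\ln2<\ln2$. So $L+1\le2^n$ for large $n$, which
gives \eqref{T1b}. \qquad $\Box$

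\subsection{Proof of Theorem 2}

Successive halving leaves a positive deficit. We remove it by averaging
independent steps and using the strict convexity of $D(\cdot||V)$.

Here $K=a_n=1$ and $r=\sqrt n$. If $0\le H\le I$, the eigenvalues of $V^{-1}+H$
lie in $[1/\kappa,2]$. By \eqref{gap}, the condition in \eqref{step} then holds
with $g=1/6+(\ln\kappa)/2$. Take $d'$ and $h_1,\dots,h_L$ from Lemma 1 with this
$g$, and let $k=\lceil8\kappa^2\rceil$. For indices $i_1,\dots,i_k$ put
\[
\bar h=\frac1k\sum_{j=1}^kh_{i_j}.
\]
Let $\widehat H$ be obtained from $\bar h$ by replacing its negative eigenvalues
by $0$ and its eigenvalues above $1$ by $1$. For large $n$ there are at most
$L^k\le e^{C_\kappa n}$ matrices $\widehat H$, and $\|\widehat H\|\le\sqrt n$.
In view of \eqref{chern}, it suffices to show that for each $V\in\cM_n$ one of
them has $\ell(\widehat H,V)\ge d'-1$.

{\it Step 1: a distribution of the indices}. Fix $V$ and put
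$W=(V^{-1}+\widehat H)^{-1}$. Then
\begin{equation}\label{range}
I/2\le(V^{-1}+I)^{-1}\le W\le V\le\kappa I .
\end{equation}
Let $i_1,\dots,i_k$ be independent, with a distribution $\mu$ on
$\{1,\dots,L\}$. Put $\bar W=\E W$ and $H_\mu=\bar W^{-1}-V^{-1}$. By
\eqref{range}, $0\le H_\mu\le I$. The functions
\[
p_i(\mu)=\max\bigl\{e^{\psi(h_i;H_\mu,V)}-e^{d'-1},\,0\bigr\}
\]
are continuous, because the determinant vanishes on the boundary of the cone of
positive definite matrices. By \eqref{step} their sum is positive. By Brouwer's
theorem, the map $\mu\mapsto(p_i(\mu)/\sum_jp_j(\mu))_{i\le L}$ has a fixed
point, and we use this $\mu$. Then $\psi(h_{i_1};H_\mu,V)>d'-1$ with probability
one.

Let $\tau=\E(W\mid i_1)$. Apply the inequality \eqref{var} at the matrix $\tau$
to $\ell((H_\mu+h_{i_1})/2,V)$, and its case of equality at the matrix $\bar W$
to $\ell(H_\mu,V)$. Since $\E\tau=\bar W$, the terms containing $H_\mu$ cancel
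in expectation, and
\begin{equation}\label{main2}
d'-1\le\tfrac12\E\tr[h_{i_1}(\tau-I)]+2\E D(\tau||V)-D(\bar W||V).
\end{equation}

{\it Step 2: the linear term}. The matrix $W$ is a symmetric function of the
indices. Therefore
\begin{equation}\label{lin}
\E\tr[h_{i_1}(\tau-I)]=\E\tr[\bar h(W-I)]\le\E\tr[\widehat H(W-I)].
\end{equation}
To check the inequality, compute the traces in an orthonormal eigenbasis of
$\bar h$, and use
\[
(I+\widehat H)^{-1}\le W\le(\kappa^{-1}I+\widehat H)^{-1}.
\]
If a basis vector $z$ has an eigenvalue above $1$, then $\widehat Hz=z$ and
$(z,Wz)\le1$. If it has a negative eigenvalue, then $\widehat Hz=0$ and
$(z,Wz)\ge1$. Hence $\tr[(\bar h-\widehat H)(W-I)]\le0$.

{\it Step 3: the convex terms}. The second derivative of $X\mapsto D(X||V)$ in a
symmetric direction $Y$ equals $\frac12\tr(X^{-1}YX^{-1}Y)$. For
$I/2\le X\le\kappa I$ it lies between $\|Y\|^2/(2\kappa^2)$ and $2\|Y\|^2$. By
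Taylor's formula,
\[
\begin{split}
\E D(\tau||V)-D(\bar W||V)&\le\E\|\tau-\bar W\|^2,\\
\E D(W||V)-D(\bar W||V)&\ge\frac1{4\kappa^2}\E\|W-\bar W\|^2 .
\end{split}
\]
The random matrices $\E(W\mid i_j)-\bar W$, $j=1,\dots,k$, are the projections
of $W-\bar W$ on mutually orthogonal subspaces of $L^2$. Hence
$\E\|W-\bar W\|^2\ge k\,\E\|\tau-\bar W\|^2$. As $k\ge8\kappa^2$, we get
\begin{equation}\label{conv}
2\E D(\tau||V)-D(\bar W||V)\le\E D(W||V).
\end{equation}

From \eqref{main2}--\eqref{conv} and the case of equality in \eqref{var},
\[
d'-1\le\E\Bigl\{\tfrac12\tr[\widehat H(W-I)]+D(W||V)\Bigr\}
=\E\,\ell(\widehat H,V).
\]
So some choice of indices gives $\ell(\widehat H,V)\ge d'-1$. \qquad $\Box$

\section{Examples. Proof of Theorem 3}

We use $D$ and $\ell$ also for scalar arguments. For $v\in\{1,\kappa\}$ put
$w_v=(1/v+b)^{-1}$, where $b\in(0,1)$ is chosen so that $w_1+w_\kappa=2$. Such
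a $b$ exists, since the sum is greater than $2$ for $b=0$ and less than $2$ for
$b=1$. Then $1/2<w_1<1<w_\kappa<3/2$. By the case of equality in \eqref{var},
we may define
\[
e_0=\tfrac12\bigl[D(w_1||1)+D(w_\kappa||\kappa)\bigr]
=\tfrac12\bigl[\ell(b,1)+\ell(b,\kappa)\bigr].
\]
Put also
\[
\eta=\tfrac12\bigl(e^{-w_1/2}+e^{-w_\kappa/2}\bigr)-e^{-1/2},\qquad
\varepsilon=\eta^2/4 .
\]
By strict convexity of the exponential function, $\eta>0$.

\subsection{A detector that is not quadratic}

Let $z(x)=bx^2/2+\eta\cos x$, and accept $\mathcal H_0$ on the region
\[
\cD=\Bigl\{y:\sum_{i=1}^nz(y_i)\le n\,\E z(\xi_1)+C\sqrt n\Bigr\}.
\]
For a large constant $C$ we have $\PP(\cD)\ge1-\alpha/2$. Write $\E_v$ for
expectation over $x\sim\mathcal N(0,v)$. Then $\E_v\cos x=e^{-v/2}$, and
Hoeffding's lemma \cite{BLM} gives
\[
\E_ve^{-z}=(1+bv)^{-1/2}\,\E_{w_v}e^{-\eta\cos x}
\le(1+bv)^{-1/2}\exp\{-\eta e^{-w_v/2}+\eta^2/2\}.
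\]
Therefore
\begin{equation}\label{one}
-\ln\E_ve^{-z}-\E_1z\ge\ell(b,v)+\eta\bigl(e^{-w_v/2}-e^{-1/2}\bigr)-\eta^2/2 .
\end{equation}
The average of the right side over $v\in\{1,\kappa\}$ equals
$e_0+2\varepsilon$. By Markov's inequality,
\[
\ln\Q_V(\cD)\le-n(e_0+2\varepsilon)+C\sqrt n\qquad
\text{for all }V\in\mathcal A_n .
\]

By Jensen's inequality, the left side of \eqref{one} is at most $D(1||v)$. Hence
$0<e_0+2\varepsilon\le D(1||\kappa)/2$, and there is $m\in(1,\kappa)$ with
$D(1||m)=e_0+2\varepsilon$. For $M_n=mI$ we get $d_n=n(e_0+2\varepsilon)$, and
$D(I||V)=nD(1||\kappa)/2\ge d_n$ on $\mathcal O_n$.

Intersect $\cD$ with the Neyman--Pearson region for $M_n$ with false alarm
probability $\alpha/2$. By \eqref{chern}, this shows that
$\ln\beta(\mathcal A_n\cup\{M_n\})\le-d_n+O(\sqrt n)$. By Stein's lemma for
independent observations, $\ln\beta(\{M_n\})=-d_n+o(n)$. So the sets
$\mathcal A_n\cup\{M_n\}$ are replaceable by $M_n$.

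\subsection{Matrices served by one LR-detector}

An LR-detector cannot serve two nearly complementary signals.

{\bf Lemma 2}. \textit{For large even $n$, if a region $\cD_H$ serves both
$V_1=V_{\Pi_1}$ and $V_2=V_{\Pi_2}$ at level
$d_n-\varepsilon n=n(e_0+\varepsilon)$, then
$\|I-\Pi_1-\Pi_2\|^2\ge3\varepsilon n$.}

{\it Proof}. We may assume $H\ne0$. Let $R=\E(\xi\xi^T\mid\xi\in\cD_H)$, so that
$\tr(HR)\le\theta$. A Gaussian law has the largest entropy for given second
moments. Hence $D(R||I)$ does not exceed the Kullback--Leibler distance from
$\PP(\cdot\mid\cD_H)$ to $\PP$, which equals $-\ln(1-\alpha)$. It follows that
the eigenvalues of $R$ lie in a fixed compact subset of $(0,\infty)$, and that
$\|R^{1/2}-I\|=O(1)$, uniformly in $H$. Put
\[
U_1=w_1(I-\Pi_1)+w_\kappa\Pi_1,\qquad U_2=2I-U_1,\qquad
W_j=R^{1/2}U_jR^{1/2}.
\]
Since $W_1+W_2=2R$, there is $j\in\{1,2\}$ with $\tr(HW_j)\le\theta$.

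Under $\Q_{W_j}$, the variable $Y=(y,Hy)-\tr(HW_j)$ is distributed as a nonzero
linear combination of the variables $\xi_i^2-1$. So $\E Y=0$ and
$\E Y^4\le15(\E Y^2)^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\Q_{W_j}(\cD_H)\ge\Q_{W_j}\{Y\le0\}\ge\frac{(\E|Y|)^2}{4\E Y^2}
\ge\frac{(\E Y^2)^2}{4\E Y^4}\ge\frac1{60}.
\]
Under the same measure, $\ln(q_{W_j}/q_{V_j})$ has mean $D(W_j||V_j)$ and
variance $O(n)$. Outside a set of probability $1/120$, it exceeds its mean by at
most $O(\sqrt n)$. Since $\|W_j-U_j\|=O(1)$, and all eigenvalues involved are
bounded away from $0$ and $\infty$, we obtain
\[
-\ln\Q_{V_j}(\cD_H)\le D(W_j||V_j)+O(\sqrt n)=D(U_j||V_j)+O(\sqrt n).
\]

We have $D(U_1||V_1)=ne_0$. With $\Pi'=I-\Pi_1$ we have
$U_2=w_1I+(w_\kappa-w_1)\Pi'$ and $D(U_2||V_{\Pi'})=ne_0$. Using
$V_\Pi^{-1}=I-(1-1/\kappa)\Pi$, we get
\[
\begin{split}
D(U_2||V_2)&=ne_0+\tfrac12(1-1/\kappa)\tr[U_2(\Pi'-\Pi_2)]\\
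&=ne_0+\tfrac14(1-1/\kappa)(w_\kappa-w_1)\|\Pi'-\Pi_2\|^2 .
\end{split}
\]
For either value of $j$, therefore,
$\varepsilon n\le\frac14\|\Pi'-\Pi_2\|^2+O(\sqrt n)$. \qquad $\Box$

\subsection{Completion of the proof}

Suppose that on a metric probability space every $1$-Lipschitz function $\phi$
satisfies $\Pr\{\phi-\E\phi\ge t\}\le e^{-\lambda t^2}$ for all $t\ge0$. Let two
sets $\mathcal S,\mathcal S'$ have equal probabilities and be at distance at
least $t$. Applying the bound to $\pm\operatorname{dist}(\cdot,\mathcal S)$, we
get
\begin{equation}\label{conc}
\Pr(\mathcal S)\le e^{-\lambda t^2/4}.
\end{equation}

For part 1), let $\mathcal S$ be the set of diagonal projections $\Pi$ of rank
$n/2$ such that a given LR-detector serves $V_\Pi$ at level
$d_n-\varepsilon n$. Let $\mathcal S'=\{I-\Pi:\Pi\in\mathcal S\}$, and regard
both sets as subsets of $\{0,1\}^n$. By Lemma 2, their Hamming distance is at
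least $3\varepsilon n$. The bounded differences inequality \cite{BLM} allows
$\lambda=2/n$. By \eqref{conc}, $\mathcal S$ has at most
$2^ne^{-9\varepsilon^2n/2}$ elements, while $\mathcal A_n$ has
$\binom n{n/2}\ge2^n/(n+1)$ elements. This proves part 1).

For part 2), define $\mathcal S$ and $\mathcal S'$ in the same way among all
projections of rank $n/2$. The map $\Pi\mapsto I-\Pi$ preserves the invariant
probability measure, and the Frobenius distance between $\mathcal S$ and
$\mathcal S'$ is at least $\sqrt{3\varepsilon n}$. On the group $SO(n)$ with Haar
measure and the Frobenius distance one may take $\lambda=(n-2)/24$
\cite[Theorem 5.17]{Mec}. For a fixed $\Pi_0$ the map $O\mapsto O\Pi_0O^T$ is
$2$-Lipschitz, so on the projections one may take $\lambda=(n-2)/96$. By
\eqref{conc},
\[
\Pr(\mathcal S)\le\exp\{-\varepsilon n(n-2)/128\}.
\]
Both parts hold with $c=\min\{4\varepsilon^2,\varepsilon/200\}$. \qquad $\Box$

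\renewcommand{\refname}{\centering\large REFERENCES}
\end{document}
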